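# On the Smallest Lipschitz Constant of Neural Networks that Separate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that aggregate a set with the max operator are Lipschitz continuous with respect to the Hausdorff distance. We ask how small the Lipschitz constant can be made, by any architecture, if the model must still tell different sets apart. For sets of at most $M$ vectors in $\mathbb R^d$, a standard argument gives the lower bound $\sqrt M$. We show that this value cannot be attained in high dimension: every separating encoder has Lipschitz constant $\Omega(\sqrt M\,\min\{d,\log M\}^{1/4})$. We also construct an encoder that matches this bound up to a power of a doubly logarithmic factor. As a consequence, for $\log M\le d\le M$, the Euclidean distortion of the Hausdorff distance on $M$-point subsets of a grid with polynomial side length is $\sqrt M(\log M)^{1/4+o(1)}$. Finally, we show that in high dimension a separating max-pooling layer needs Lipschitz constant $\Omega(\sqrt{M\log M})$, so it is not optimal.

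## 1 Introduction

Point clouds and bags of word embeddings are naturally represented as sets of vectors. The stability of a model for such data can be measured by its Lipschitz constant with respect to a distance between sets. Nikolentzos & Skianis (2025) paired each standard aggregation function with a suitable distance. They paired the max operator with the Hausdorff distance, and bounded the Lipschitz constant of a max-aggregation network by the square root of its pooled width times the Lipschitz constants of its two MLPs.

To ask how far such a bound can be improved, one must fix a normalization, since shrinking the output makes any constant small. We require that sets at Hausdorff distance about $1$ receive representations at distance at least $1$. The constant is then at least $\sqrt M$, because the $M$ elements can move independently. This is the best earlier lower bound that we know, and it already holds on the real line. It leaves open whether high-dimensional elements cost anything more.

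In this paper, we show that they do, and we determine the extra cost up to doubly logarithmic factors. It is the fourth root of $\nu=\min\{d,\log_2M\}$. The lower bound holds for every permutation invariant model, whatever its depth, width or aggregation function. The matching construction shows that the exponent $1/4$ is not an artifact of the proof. For max pooling, the exponent is at least $1/2$. Table 1 summarizes the results.

**Table 1:** Lipschitz constants of encoders that separate sets at Hausdorff distances in $[1,\Delta]$. †: for $d\ge20\log M$.

| Encoder | Lipschitz constant | Result |
|---|---|---|
| Any | $\ge\sqrt M$ | standard |
| Any | $\Omega(\sqrt M\,\nu^{1/4})$ | Theorem 3.1 |
| Our construction | $O(\sqrt M\,\nu^{1/4}(\log\log(M\Delta))^4)$ | Theorem 3.2 |
| Any max-pooling layer† | $\Omega(\sqrt{M\log M})$ | Proposition 3.4 |

## 2 Preliminaries

### 2.1 Notation

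Let $[n]=\{1,\dots,n\}$, $M\ge2$ and $\nu=\min\{d,\log_2M\}$. We write $\mathcal S_{\le M}(\mathbb R^d)$ for the nonempty subsets of $\mathbb R^d$ with at most $M$ elements. Multiplicities are irrelevant here, since the Hausdorff distance ignores them. Euclidean and Hilbert norms are written $\|\cdot\|$, and $L^q$ norms are written $\|\cdot\|_q$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

### 2.2 Hausdorff Distance and Max Aggregation

The Hausdorff distance is
$$d_H(X,Y)=\max\Big\{\max_{x\in X}\operatorname{dist}(x,Y),\ \max_{y\in Y}\operatorname{dist}(y,X)\Big\}.$$
Lipschitz constants of set functions always refer to $d_H$. A *max-pooling layer* is a map $P(X)=\max_{x\in X}f_1(x)$, where $f_1:\mathbb R^d\to\mathbb R^{d'}$ and the maximum is coordinatewise. For $\mathrm{NN}_{\max}=f_2\circ P$, the argument of Nikolentzos & Skianis (2025, Theorem 3.4) gives
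$$\operatorname{Lip}(\mathrm{NN}_{\max})\le\operatorname{Lip}(f_2)\operatorname{Lip}(P)\le\sqrt{d'}\,\operatorname{Lip}(f_2)\operatorname{Lip}(f_1).\tag{1}$$

### 2.3 Separating Encoders

**Definition 2.1.** An *encoder* is a map $F$ from $\mathcal S_{\le M}(\mathbb R^d)$ to a real Hilbert space. For $\Delta\ge2$, it is *$\Delta$-separating* if
$$\|F(X)-F(Y)\|\ge d_H(X,Y)\qquad\text{whenever }1\le d_H(X,Y)\le\Delta.$$

The *Euclidean distortion* of a metric space is the infimum of the Lipschitz constants of maps into Hilbert space that contract no distance.

## 3 Lipschitz Constants of Separating Encoders

### 3.1 A Lower Bound for All Architectures

**Theorem 3.1** (Proof in Appendix B.1). *Every $2$-separating encoder on $\mathcal S_{\le M}(\mathbb R^d)$ satisfies*
$$\operatorname{Lip}(F)\gtrsim\sqrt M\,\nu^{1/4}.$$
*In particular, the same lower bound holds for the Euclidean distortion of $(\mathcal S_{\le M}(\mathbb R^d),d_H)$.*

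For ordered tuples with the maximum distance, concatenation has constant $\sqrt M$ in every dimension. The extra factor is therefore caused by permutation invariance.

The proof moves the elements in two ways. Independent motions bound the sensitivity to a single element. Motions along a common vector field show that the responses to different elements nearly cancel. We prove that a symmetric function with this cancellation satisfies an improved Poincaré inequality.

### 3.2 An Encoder that Nearly Attains the Bound

**Theorem 3.2** (Proof in Appendix B.2). *For all $M$, $d$ and $\Delta\ge2$, there is a $\Delta$-separating encoder on $\mathcal S_{\le M}(\mathbb R^d)$ with*
$$\operatorname{Lip}(F)\lesssim\sqrt M\,\nu^{1/4}\,\big(\log\log(M\Delta)\big)^4.$$

The encoder counts clusters of elements in the cells of a coarse random partition. An exact count detects a single new cluster, but it jumps when a cluster crosses a boundary. We therefore remove the clusters within $\delta$ of a boundary from the count and report their approximate positions instead.

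A reported position contributes about $\nu$ to the squared Lipschitz constant, and only a $\delta$ fraction of the clusters are reported. Switching between counting and reporting contributes $1/\delta$ on average. The cost per cluster is thus $\delta\nu+1/\delta$, whose minimum has order $\sqrt\nu$.

### 3.3 Euclidean Distortion for Inputs of Finite Precision

When coordinates have $O(\log M)$ bits, the two theorems give the distortion itself.

**Corollary 3.3** (Proof in Appendix B.3). *Let $d\le M$. The Euclidean distortion $D$ of the nonempty subsets of $\{0,\dots,M^{11}\}^d$ with at most $M$ elements, under $d_H$, satisfies*
$$\sqrt M\,\nu^{1/4}\lesssim D\lesssim\sqrt M\,\nu^{1/4}(\log\log(2M))^4.$$

### 3.4 Max Aggregation Is Not Optimal

**Proposition 3.4** (Proof in Appendix B.4). *Let $d\ge20\log M$. If $P$ is a max-pooling layer of any width and $f_2\circ P$ is $2$-separating, then*
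$$\operatorname{Lip}(f_2)\operatorname{Lip}(P)\gtrsim\sqrt{M\log M}.$$

Thus, for every separating network in this regime, the bound (1) exceeds the best achievable constant by a factor of at least $(\log M)^{1/4-o(1)}$. This remains true if $\operatorname{Lip}(P)$ is computed exactly.

## 4 Conclusion and Discussion

The smallest Lipschitz constant at which high-dimensional sets can be separated in the Hausdorff distance is $\sqrt M(\log M)^{1/4+o(1)}$. This holds for any range of distances $[1,\Delta]$ with $\log\Delta\le(\log M)^{O(1)}$.

We do not know whether the doubly logarithmic factor can be removed. In particular, when all positive distances must be preserved at once, our lower bound applies but we do not prove a matching upper bound. Our encoder also has infinite-dimensional output, and finding a practical architecture with the same guarantee remains open.

## A Related Work

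Kovalev (2015) proved that $(\mathcal S_{\le M}(\mathbb R^d),d_H)$ has a bi-Lipschitz embedding into a Euclidean space. Backurs & Sidiropoulos (2016) embedded it into $\ell_\infty$ with dimension and distortion $M^{O(M+d)}$. Lipschitz retractions of these spaces were studied by Akofor & Kovalev (2020) and Kovalev (2026). For Wasserstein distances, see Amir & Dym (2025) for bi-Lipschitz encoders and Andoni et al. (2018) for obstructions.

Our lower bound borrows its conditioning step from the quantum de Finetti theorem of Christandl et al. (2007). Restricting that step to low frequencies follows Lewin et al. (2016), and the use of mutual information is in the spirit of Brandão & Harrow (2013). The heat-semigroup test function comes from Ledoux (1994).

The construction uses the hashing of Datar et al. (2004), a weighted version of the classical Steiner point, and the nested-net counting familiar from Har-Peled & Mendel (2006). The smoothing in Corollary 3.3 is a standard discretization device (cf. Begun, 1999). Proposition 3.4 is an instance of the superconcentration of maxima (Chatterjee, 2014).

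## B Proofs

Auxiliary symbols are local to each subsection unless stated otherwise. We use throughout that Hilbert-valued Lipschitz functions of finitely many real variables are differentiable almost everywhere.

### B.1 Proof of Theorem 3.1

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^k$ carry the uniform probability measure. Fix an integer $1\le K\le k$, and put
$$\Lambda=\{\xi\in\mathbb Z^k:\|\xi\|^2\le K\},\qquad N=|\Lambda|\ge2k+1.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal W=\operatorname{span}_{\mathbb C}\{e^{\mathrm i\xi\cdot x}:\xi\in\Lambda\}$. It also acts on Hilbert-valued functions, and Parseval's identity gives
$$\|(1-\Pi)u\|_2\le K^{-1/2}\|\nabla u\|_2,\qquad\|\Pi u\|_2\le\sqrt N\|u\|_1.\tag{2}$$
Complex inner products are conjugate-linear in the first argument, and $\operatorname{Var}u=\|u-\mathbb Eu\|_2^2$.

#### B.1.1 A variance bound for functions that stay near one complex line

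**Lemma B.1.** *Let $\psi$ be a Lipschitz map from $\mathbb T$ to a complex Hilbert space. Write $\psi=fe+\psi'$, where $e$ is a fixed unit vector and $\psi'\perp e$. Put*$$p=\|\psi\|_2^2,\quad g=\|\nabla\psi\|_2,\quad r=\|\psi'\|_2,\quad h=\big\|\|\psi\|-\sqrt p\big\|_2,\quad j=(\langle\psi,\partial_\ell\psi\rangle)_{\ell\le k}.$$
*Then*
$$\operatorname{Var}\psi\lesssim r^2+rg+h^2+\sqrt N\,hg+\frac{\sqrt p\,g+g^2}{\sqrt K}+\|\Pi j\|_2.$$

*Proof.* By homogeneity, take $p=1$. Project $\psi$ radially onto the ball of radius $2$. This does not increase $g$, $r$, $\|\psi\|_2$ or $\|\|\psi\|-1\|_2$, and it changes $\psi$ by at most $h$ in $L^2$. Almost everywhere, it changes $j$ only where $\|\psi\|>2$, and there by at most
$$2\|\psi\|\|\nabla\psi\|\le4(\|\psi\|-1)\|\nabla\psi\|.$$
By (2), $\|\Pi j\|_2$ changes by at most $4\sqrt Nhg$. We may therefore assume that $\|\psi\|_\infty\le2$, $\|\psi\|_2\le1$ and $\|\|\psi\|-1\|_2\le h$.

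Since $j=\bar f\nabla f+\langle\psi',\nabla\psi'\rangle$, we have
$$\nabla f-fj=(1-\|\psi\|^2)\nabla f+\|\psi'\|^2\nabla f-f\langle\psi',\nabla\psi'\rangle.$$
Hence $\|\nabla f-fj\|_1\le3hg+4rg$.

Let $P_sf(x)=\mathbb Ef(x+\sqrt{2s}Z)$ with $Z$ standard Gaussian, and set $w=\int_0^1\nabla P_sf\,ds$. We have $\nabla P_sf(x)=(2s)^{-1/2}\mathbb E[f(x+\sqrt{2s}Z)Z]$, so Bessel's inequality gives $\|w(x)\|\le3$ everywhere. Fourier expansion gives $\|\nabla w\|_2\le\|f\|_2\le1$ and
$$\int\langle w,\nabla f\rangle=\sum_\xi(1-e^{-\|\xi\|^2})|\hat f(\xi)|^2\ge\tfrac12\operatorname{Var}f.$$
Therefore
$$\tfrac12\operatorname{Var}f\le9hg+12rg+\Big|\int\langle\bar fw,j\rangle\Big|.$$
Now $\|\bar fw\|_2\le3$, $\|\nabla(\bar fw)\|_2\le3g+2$ and $\|j\|_2\le2g$. Splitting with $\Pi$ and using (2), the last integral is at most $3\|\Pi j\|_2+2g(3g+2)/\sqrt K$. Finally, $\operatorname{Var}\psi\le\operatorname{Var}f+r^2$. ∎

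#### B.1.2 Symmetric functions satisfy an improved Poincaré inequality

Put $m=NK$ and $n=N^6$. For a function of $x_1,\dots,x_n\in\mathbb T$, a subscript $i$ on an operator means that it acts on $x_i$.

**Lemma B.2.** *Let $\Psi$ be a symmetric Lipschitz map from $\mathbb T^n$ to the unit sphere of a complex Hilbert space $\mathcal H$. Put*
$$\mathcal E=\|\nabla_n\Psi\|_2^2,\qquad U_{\xi,\ell}=\frac1{n-m}\sum_{i>m}e^{-\mathrm i\xi\cdot x_i}\partial_{i,\ell}\Psi,\qquad\mathcal J=\sum_{\xi\in\Lambda}\sum_{\ell\le k}\|U_{\xi,\ell}\|_2^2.$$
*Then*
$$\|\Psi-\mathbb E_n\Psi\|_2^2\lesssim\frac{1+\mathcal E}{\sqrt K}+\sqrt{\mathcal J}.$$

*Proof.* For a unit vector $\varphi\in\mathcal W$, let $P_\varphi$ be the projection onto its span. Let $d\varphi$ be the uniform probability measure on the unit sphere of $\mathcal W$, and let $N_s=\binom{N+s-1}{s}$. We use the standard fact that $N_s\int P_\varphi^{\otimes s}\,d\varphi$ is the orthogonal projection onto the symmetric tensors in $\mathcal W^{\otimes s}$ (see Harrow, 2013).

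For $S\subseteq[m]$ and $\omega=(S,\varphi)$, define
$$\Pi_S=\prod_{i\in S}\Pi_i\prod_{i\in[m]\setminus S}(1-\Pi_i),\qquad B_\omega=\sqrt{N_{|S|}}\ \prod_{i\in S}(P_\varphi)_i\ \Pi_S.$$
Let $d\omega$ be counting measure times $d\varphi$. For every $U$ that is symmetric in its first $m$ variables,
$$\int\|B_\omega U\|_2^2\,d\omega=\sum_S\|\Pi_SU\|_2^2=\|U\|_2^2.\tag{3}$$

View $\psi_\omega=B_\omega\Psi$ as a Lipschitz function of $x_n$ with values in $L^2(\mathbb T^{n-1};\mathcal H)$. We apply Lemma B.1 to each $\psi_\omega$. By (3), the integrals over $\omega$ of $p_\omega$, $g_\omega^2$ and $\operatorname{Var}\psi_\omega$ are $1$, $\mathcal E$ and $\|\Psi-\mathbb E_n\Psi\|_2^2$, respectively. Three quantities remain.

*The quantity $r_\omega$.* The function $(P_\varphi)_n\psi_\omega$ has the form $\varphi(x_n)u_\omega$. Choose $e_\omega$ parallel to $u_\omega$, arbitrarily if $u_\omega=0$. Then $r_\omega\le\|(1-P_\varphi)_n\psi_\omega\|_2$. Since $\Pi_n\Pi_S\Psi$ is symmetric in the variables indexed by $S\cup\{n\}$, the projection formula gives
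$$\int r_\omega^2\,d\omega\le\|(1-\Pi_n)\Psi\|_2^2+\sum_S\Big(1-\frac{N_{|S|}}{N_{|S|+1}}\Big)\|\Pi_n\Pi_S\Psi\|_2^2.$$
The coefficient equals $(N-1)/(|S|+N)$, which is at most $2/K$ when $|S|\ge m/2$. For the other sets, symmetry and (2) give
$$\sum_{|S|<m/2}\|\Pi_S\Psi\|_2^2\le\frac2m\sum_{i\le m}\|(1-\Pi_i)\Psi\|_2^2\le\frac{2\mathcal E}K.$$
Thus $\int r_\omega^2\,d\omega\le(3\mathcal E+2)/K$.

*The quantity $h_\omega$.* Draw $y=(x_{m+1},\dots,x_n)$ uniformly, and then draw $\omega$ with density $\|B_\omega\Psi(\cdot,y)\|_2^2$. This is a probability density by (3), because $\|\Psi\|=1$ pointwise. It is at most $N^m$, and $d\omega$ has total mass $2^m$. Hence the mutual information satisfies $I(y;\omega)\le m\log(2N)$. The coordinates of $y$ are independent and play symmetric roles, so
$$I(x_n;\omega)\le\frac{m\log(2N)}{n-m}\le\frac1{NK}.$$
The joint density of $(x_n,\omega)$ is $\|\psi_\omega(x_n)\|^2$, and the product of its marginals is $p_\omega$. For probability densities, $\int(\sqrt a-\sqrt b)^2\le\int a\log(a/b)$. Therefore $\int h_\omega^2\,d\omega\le1/(NK)$.

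*The quantity $\Pi j_\omega$.* By symmetry in $x_{m+1},\dots,x_n$,
$$\hat j_{\omega,\ell}(\xi)=\langle B_\omega\Psi,B_\omega e^{-\mathrm i\xi\cdot x_n}\partial_{n,\ell}\Psi\rangle=\langle B_\omega\Psi,B_\omega U_{\xi,\ell}\rangle.$$
So $\|\Pi j_\omega\|_2^2\le p_\omega\sum_{\xi,\ell}\|B_\omega U_{\xi,\ell}\|_2^2$. Cauchy–Schwarz and (3) give $\int\|\Pi j_\omega\|_2\,d\omega\le\sqrt{\mathcal J}$.

Now integrate Lemma B.1 over $\omega$, applying Cauchy–Schwarz to its product terms. ∎

#### B.1.3 Separation forces a large Lipschitz constant

We prove the theorem under weaker hypotheses, which are also needed in B.3. Let $f$ be a symmetric Hilbert-valued function on $(\mathbb R^d)^M$ that is $L$-Lipschitz for the distance $\max_i\|x_i-y_i\|$. Assume that $\|f(x)-f(y)\|\ge1$ whenever all the points lie in $[0,12M]^d$ and the two underlying sets have Hausdorff distance in $[1,2]$. Put $\lambda=L/\sqrt M$.

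We first recall why $\lambda\ge1$. Place the points at $(3i+t_i)e_1$ with $t\in[0,1]^M$. Averaging over velocities with independent signs gives $\sum_i\|\partial_{t_i}f\|^2\le L^2$. Separation gives $\int_0^1\|\partial_{t_i}f\|^2dt_i\ge1$ for each $i$. Hence $L^2\ge M$.

Let $k=\lfloor\nu/2\rfloor$. If $k<500$ we are done, so assume otherwise and put $K=\lfloor k/500\rfloor$. Then
$$N\le e^{6K}\Big(\sum_{z\in\mathbb Z}e^{-6z^2}\Big)^k\le e^{k/50},\qquad n\le e^{k/8}\le M.$$
Map $\mathbb T$ to the unit sphere of $\mathbb R^{2k}\subseteq\mathbb R^d$ by $\iota(x)=k^{-1/2}(\cos x_\ell,\sin x_\ell)_{\ell\le k}$. For independent uniform $x,y$, the bound $\mathbb Ee^{\cos x_1}\le e^{1/4}$ gives
$$\mathbb P(\|\iota(x)-\iota(y)\|<1)=\mathbb P\Big(\sum_\ell\cos(x_\ell-y_\ell)>k/2\Big)\le e^{-k/4}.\tag{4}$$

Take $R=\lfloor M/n\rfloor$ blocks of $n$ points, so that $Rn\ge M/2$. Place the points at
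$$\iota(x_{b,i})+(1,\dots,1)+10(b-1)e_1,\qquad b\in[R],\ i\in[n],$$
and fix any remaining points at $12Me_1$.

There is a map $\Gamma$ into the unit sphere of a real Hilbert space with $\langle\Gamma u,\Gamma v\rangle=e^{-\|u-v\|^2/2}$ (Schoenberg, 1938). It is $1$-Lipschitz, and $\|\Gamma u-\Gamma v\|^2\ge3/4$ when $\|u-v\|\ge1$. Let $\Phi$ be $\Gamma\circ f$ as a function of the $x_{b,i}$. Let $\Psi_b$ be $\Phi$ viewed as a function of block $b$, with values in the complexified $L^2$ space of the other blocks. Each $\Psi_b$ satisfies the hypotheses of Lemma B.2.

If every angle moves at speed at most $1$, then so does every point. Thus $\|\sum u_{b,i,\ell}\partial_{b,i,\ell}\Phi\|\le L$ for all real coefficients with $|u_{b,i,\ell}|\le1$. Independent signs give
$$\frac1R\sum_b\mathcal E_b\le\frac{L^2}{Rn}\le2\lambda^2.\tag{5}$$
Next take $u_{b,i,\ell}=\epsilon_{b,\ell}\cos(\xi\cdot x_{b,i})\mathbf 1_{i>m}$ with independent signs $\epsilon_{b,\ell}$, and then do the same with sines. This gives
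$$\frac1R\sum_b\mathcal J_b\le\frac{2NL^2}{R(n-m)^2}\le\frac{16\lambda^2}K.$$

Finally, resample $x_{b,n}$. By (4), with probability at least $1/2$ the new point is at distance at least $1$ from all the old ones. The Hausdorff distance is then in $[1,2]$, so $\|\Psi_b-\mathbb E_n\Psi_b\|_2^2\ge3/16$. Averaging Lemma B.2 over $b$ yields
$$1\lesssim(1+\lambda+\lambda^2)/\sqrt K.$$
Since $\lambda\ge1$, we obtain $\lambda\gtrsim K^{1/4}\gtrsim\nu^{1/4}$. ∎

### B.2 Proof of Theorem 3.2

#### B.2.1 Construction of the encoder

Let $Q=\lceil K_0\log(M\Delta)\rceil$, where $K_0$ is a sufficiently large absolute constant. Set
$$\sigma=Q^{-3},\quad\eta=Q^{-2},\quad m=Q^6,\quad k=\lceil\log_2(10m)\rceil,\quad W=10^4/\sigma,\quad\delta=\frac1{16\sqrt\nu}.$$
The *scales* are the powers of two from $2^{-9}$ up to the first one that is at least $\Delta/\sigma$. There are $O(Q)$ of them. For every nonempty finite set $X$ we put
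$$F(X)=\bigoplus_r\ r\,\big(A(X/r),B(X/r)\big),$$
where the maps $A$ and $B$ are defined next. We will show that a constant multiple of $F$ is $\Delta$-separating.

**Weights.** For $x\in X$, define
$$\alpha(x)=\max_{y\in X}\big(1-\operatorname{dist}(\|x-y\|,[2,W])\big)_+,$$
$$\gamma(x)=\min_{y_0,\dots,y_m\in X}\max\Big\{\max_i(\|x-y_i\|-70)_+,\ \max_{i<j}(10-\|y_i-y_j\|)_+\Big\}.$$
Repetitions among the $y_i$ are allowed. At the top scale we use $\alpha\equiv1$ instead. If $\gamma(x)>0$, then the ball of radius $70$ around $x$ does not contain $m+1$ points of $X$ at pairwise distances at least $10$.

Put $w=\min\{\alpha,\gamma\}$, which is $1$-Lipschitz on $X$. The *lift* of $x$ is $\hat x=(x,w(x))\in\mathbb R^{d+1}$. When two sets are compared, each point takes its weights from its own set.

**The map $A$.** Let $\phi$ be the square root of the density of $\mathcal N(0,\sigma^2I_{d+1})$. Define $A(X)\in L^2(\mathbb R^{d+1})$ by
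$$A(X)(\zeta)=\sigma\max_{x\in X}\alpha(x)\phi(\zeta-\hat x).$$

**Clusters.** Draw a standard Gaussian $k\times d$ matrix $G$ and a uniform $u\in[0,1]^k$, and put $h(x)=10Gx+u$. *Cells* are the open unit cubes of the integer grid in $\mathbb R^k$. The *amplitude* of $x$ is
$$a(x)=\min\Big\{w(x),\ \ 20k\min_\ell\operatorname{dist}(h_\ell(x),\mathbb Z),\ \ \min_{y\in X}q(x,y)\Big\},$$
where
$$q(x,y)=\max\big\{\|h(x)-h(y)\|_\infty-1,\ \operatorname{dist}(\|x-y\|,[3,30])\big\}.$$
Two points of positive amplitude that hash to the same cell cannot be at a distance in $[3,30]$. The positive-amplitude points of each cell therefore split into *clusters* of diameter less than $3$, at mutual distances greater than $30$.

For a cluster $C$ and a standard Gaussian $g\in\mathbb R^d$, let
$$a_C=\max_{x\in C}a(x),\qquad H_C(g)=\max_{x\in C}\big(\langle g,x\rangle-1/a(x)\big),\qquad s_C=\mathbb E[gH_C(g)].$$
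Gaussian integration by parts gives $s_C=\mathbb E\nabla H_C\in\operatorname{conv}C$.

**The map $B$.** Draw a uniform threshold $\tau\in[1/2,3/4]$. Let $\theta(a)$ equal $0$ for $a\le\tau-2\delta$, equal $\pi/2$ for $|a-\tau|\le\delta$, and equal $\pi$ for $a\ge\tau+2\delta$, with linear interpolation in between. Let $\chi^2$ be the probability density on $[-\nu^{-1/2},\nu^{-1/2}]^d$ given by
$$\chi(z)=\prod_{\ell\le d}\nu^{1/4}\cos(\pi\sqrt\nu z_\ell/2).$$
Given $(G,u,\tau)$, generate a random *message* as follows.

1. Independently *report* each cluster $C$ with probability $\sin^2\theta(a_C)$. Its report consists of its cell and the point $s_C+\xi_C$, where $\xi_C$ is independent noise with density $\chi^2$. List the reports in random order.
2. For each cell, record the number of its unreported clusters with $a_C>\tau$.

Let $B(X)$ be the square root of the density of the message, with respect to counting measure on the discrete data and Lebesgue measure on the points. We regard it as an element of $L^2$ in the variables $(G,u,\tau,\text{message})$. Clusters with $a_C\le3/8$ are never reported or counted.

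#### B.2.2 A distant point that has a neighbor is detected

**Lemma B.3.** *Let $|X|,|Y|\le M$. If some $x\in X$ has $\alpha(x)=1$ and $\operatorname{dist}(x,Y)\ge100$, then*
$$\|A(X)-A(Y)\|+\|B(X)-B(Y)\|\gtrsim1.$$

*Proof.* Call a point $z$ of either set *unmatched* if $\alpha(z)\ge1/4$ and its lift is farther than $\eta$ from every lift of the other set.

**Case 1: there are $m$ unmatched points whose lifts are $\eta$-separated.** For each such $z$, let $D_z$ be the set of $\zeta$ such that $\phi(\zeta-\hat z')\le\phi(\zeta-\hat z)/8$ for every lift $\hat z'$ at distance at least $\eta$ from $\hat z$. These $m$ sets are disjoint.

For $\zeta\sim\mathcal N(\hat z,\sigma^2I)$, the logarithm of the ratio of the two values is $-\rho^2/4+\rho Z/2$. Here $Z$ is standard normal and $\rho=\|\hat z-\hat z'\|/\sigma\ge Q$. A union bound shows that $D_z$ has probability at least $1/2$. On $D_z$ we have $|A(X)-A(Y)|\ge\sigma\phi(\cdot-\hat z)/8$. Hence
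$$\|A(X)-A(Y)\|^2\ge m\sigma^2/128=1/128.$$

**Case 2: otherwise.** The unmatched points are covered by fewer than $m$ balls of radius $\eta$ centered at unmatched points. With probability at least $1/2$, the hash has the following three properties:

1. $\|h(z)-h(z')\|_\infty\le10\sqrt Q\|z-z'\|$ for all $z,z'\in X\cup Y$.
2. $\min_\ell\operatorname{dist}(h_\ell(x),\mathbb Z)\ge1/(20k)$.
3. Every center $z$ with $\|z-x\|\ge1$ satisfies $\|h(z)-h(x)\|_\infty\ge5$.

Indeed, the failure probabilities are at most $4M^2ke^{-Q/2}$, $1/10$ and $m2^{-k}$. Fix such a hash and any $\tau$, and let $U$ be the cell of $h(x)$. Properties 1 and 3 imply
$$z\text{ unmatched and }\|z-x\|\ge2\quad\Longrightarrow\quad\|h(z)-h(x)\|_\infty\ge4.\tag{6}$$

*The point $x$ has amplitude $1$.* Every point of $X$ at a distance in $[2,71]$ from $x$ has $\alpha=1$ and is unmatched. Thus the points of $X$ within $71$ of $x$ are covered by $m$ sets of diameter at most $4$, which gives $\gamma(x)\ge1$. By (6), $q(x,y)\ge1$ for all $y\in X$. With property 2, we get $a(x)=1$. The cluster $C_*$ of $x$ is therefore always counted and never reported.

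*The other clusters in $U$ can be paired.* Let $z$ belong to either set, with $h(z)\in U$, $a(z)\ge1/4$ and $\|z-x\|\ge2$. By (6), it has a partner $z'$ in the other set with $\|\hat z-\hat z'\|\le\eta$. Put $\eta'=10\sqrt Q\eta$, and note that $20k\eta'\le\delta$. By property 1, $h(z')\in U$. We claim that
$$a(z')\ge a(z)-\delta.\tag{7}$$

The first two terms defining the amplitude differ by at most $\delta$. For the third, suppose that $q(z',y')<1$ for some $y'$ in the set of $z'$. Then $2<\|z'-y'\|<31$, so $\alpha(y')=1$, and also $\|h(y')-h(x)\|_\infty<3$. One of $z,z'$ lies in $Y$, so $\|y'-x\|\ge2$. By (6), $y'$ has a partner $y$ in the set of $z$. Hence $q(z',y')\ge q(z,y)-2\eta'\ge a(z)-\delta$, which proves (7).

Pair a cluster of $X$ in $U$ with a cluster of $Y$ in $U$ when they contain points within $\eta$ of each other. Each cluster belongs to at most one pair, and $C_*$ belongs to none. By (7), every other cluster in $U$ with amplitude at least $1/4$ is paired. Keep the pairs whose larger amplitude is at least $1/4$, and index them by $i$. Applying (7) to the larger amplitude gives $|a_i^X-a_i^Y|\le\delta$.

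Choose a point $p_i$ in the $X$-cluster of pair $i$. The points $p_i$ are more than $30$ apart, and both centers $s_C$ of pair $i$ are within $4$ of $p_i$.

*The two message distributions can be distinguished.* Assign each report from $U$ to its nearest $p_i$, and let $I$ be the set of indices obtained. A wrong assignment requires the noise to have a component of at least $11$ in one of at most $M$ fixed directions. This is impossible if $\nu=d$. Otherwise, Hoeffding's inequality bounds its probability in each direction by $M^{-60}$. Under either input, all assignments are therefore correct with probability at least $3/4$.

Suppose that they are correct. Under input $Y$, the count for $U$ is
$$|\{i\notin I:a_i^Y>\tau\}|.$$
Under input $X$, every $i\notin I$ has $|a_i^X-\tau|>\delta$, so $a_i^X$ and $a_i^Y$ lie on the same side of $\tau$. The count is then the displayed number plus one, the extra cluster being $C_*$.

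The total variation distance between the two distributions is thus at least $1/2$. It is also at most the $L^2$ distance between their square-root densities. Averaging over the hash and threshold gives $\|B(X)-B(Y)\|^2\ge1/8$. ∎

#### B.2.3 A small displacement of an isolated group is detected

**Lemma B.4.** *Let $|X|,|Y|\le M$, $x\in C\subseteq X$, $y\in C'\subseteq Y$ and $0<\varepsilon=\|x-y\|\le\sigma$. Suppose that $C$ and $C'$ lie within $\varepsilon/100$ of $x$ and $y$, respectively, and that $\alpha=1$ on both. Suppose that all other points of $X$ and $Y$ are at distance at least $10$ from $x$. Then $\|A(X)-A(Y)\|\gtrsim\varepsilon$.*

*Proof.* Let $\zeta=\hat x+\sigma g$ with $g$ standard Gaussian. With probability at least $9/10$, we have $|\langle g,\hat z-\hat z'\rangle|\le Q\|\hat z-\hat z'\|$ for all lifts. On this event, $\hat x$ and $\hat y$ are closer to $\zeta$ than the lift of any point outside $C\cup C'$. Hence
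$$\frac{A(Y)(\zeta)}{A(X)(\zeta)}=e^{-T(\zeta)/(4\sigma^2)},\qquad T(\zeta)=\operatorname{dist}(\zeta,\hat C')^2-\operatorname{dist}(\zeta,\hat C)^2.$$

Along the direction $((x-y)/\varepsilon,0)$, the derivative of $T$ is $2\langle x'-y',x-y\rangle/\varepsilon$ for some $x'\in C$ and $y'\in C'$. This is at least $\varepsilon$. On each line in this direction, the set where $|T|\le\varepsilon\sigma/2$ therefore has length at most $\sigma$, and conditional probability at most $2/5$.

With probability at least $1/2$, the ratio thus differs from $1$ by at least $\varepsilon/(16\sigma)$. Since $A(X)(\zeta)\ge\sigma\phi(\zeta-\hat x)$, the claim follows. ∎

#### B.2.4 The encoder separates all distances in $[1,\Delta]$

Let $\varepsilon=d_H(X,Y)\in[1,\Delta]$. After exchanging the sets if necessary, choose $x\in X$ and $y\in Y$ with $\|x-y\|=\operatorname{dist}(x,Y)=\varepsilon$. Choose the scale $r$ with $200\le\varepsilon/r<400$.

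If $X$ has a point at a distance in $[2r,Wr]$ from $x$, apply Lemma B.3 at scale $r$. If it has none, then $\operatorname{dist}(y,X)\ge100r$. In that case, if $Y$ has a point at a distance in $[2r,Wr]$ from $y$, apply the lemma with the sets exchanged. Either way, $\|F(X)-F(Y)\|\gtrsim r\gtrsim\varepsilon$.

In the remaining case, let $C\subseteq X$ and $C'\subseteq Y$ consist of the points within $2r$ of $x$ and $y$, respectively. Let $D$ be the distance from $x$ to the nearest remaining point of either set, with $D=\infty$ if there is none. Then $D\ge(W-400)r$. Let $r'$ be the largest scale with $10r'\le D$.

If $r'$ is the top scale, then $\varepsilon/r'\le\sigma$ and $\alpha\equiv1$. Otherwise $D<20r'$, which again gives $\varepsilon/r'\le\sigma$. Both sets then have a point whose distance from $x$ is within $\varepsilon$ of $D$, so $\alpha=1$ on $C$ and $C'$ at scale $r'$. In both cases, Lemma B.4 gives $\|F(X)-F(Y)\|\gtrsim\varepsilon$.

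#### B.2.5 The encoder has the stated Lipschitz constant

Join each point of $X$ and $Y$ to a nearest point of the other set. This connects $X$ to $Y$, in time $d_H(X,Y)$, by a linear motion of at most $2M$ labelled points with velocities $\|v_x\|\le1$. It suffices to bound the speed of $F$ along this motion.

Dots denote time derivatives, and all estimates hold for almost every time. Speeds are unchanged by the rescaling in the definition of $F$, so we measure lengths in units of the scale under consideration. Note that $|\dot\alpha|,|\dot w|\le2$.

**Counting groups.** At scale $r$, take a maximal $(\sigma/Q)$-separated subset $P_r$ of the points with $\alpha>0$. Assign each point with $\alpha>0$ to a member of $P_r$ within $\sigma/Q$, and call the resulting classes *groups*. We claim that
$$\sum_r|P_r|\lesssim M\log Q.\tag{8}$$

In the original units, choose nested maximal $2^i$-separated subsets $Z_i\supseteq Z_{i+1}$ of the current set. Choose an integer $b\lesssim\log Q$ with $2^{-b}\le\sigma/(4Q)$ and $2^b>2(W+2)$. At a scale $r=2^i$ other than the top one, each $p\in P_r$ has a neighbor $p'$ at a distance in $[r,(W+1)r]$.

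Let $\pi$ be a nearest-point map to $Z_{i-b}$. The points $\pi(p)$ are distinct. For those $p$ with $\pi(p)\in Z_{i+b}$, the points $\pi(p')$ are distinct and lie outside $Z_{i+b}$. Hence $|P_r|\le2(|Z_{i-b}|-|Z_{i+b}|)$. The sum telescopes, and the top scale adds at most $2M$. This proves (8).

The sizes of all groups, or of all clusters, sum to $O(MQ)$ over the scales. Since $\log^4(2n)\lesssim\log^4Q+n/Q$, any family $\mathcal C$ of groups or clusters satisfies
$$\sum_{C\in\mathcal C}\log^4(2|C|)\lesssim|\mathcal C|\log^4Q+M.\tag{9}$$
We also use that the largest absolute value of $n$ centered Gaussians of variance $O(1)$ has $L^4$ norm $O(\sqrt{\log(2n)})$.

**Speed of $A$.** The curve $A$ is Lipschitz in time, being a pointwise maximum of finitely many Lipschitz curves in $L^2$. Points with $\alpha=0$ have $\dot\alpha=0$ almost everywhere and contribute nothing.

For a group $C$ with center $p$, write $\hat x=\hat p+\sigma e_x$, where $\|e_x\|\le2/Q$. Substituting $\zeta=\hat p+\sigma g$, the contribution of $C$ to $\|\dot A\|^2$ is at most a constant times
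$$\mathbb E\Big[e^{\max_{x\in C}\langle g,e_x\rangle}\Big(1+\max_{x\in C}\langle g,\dot{\hat x}\rangle^2\Big)\Big].$$
By Jensen's inequality,
$$\mathbb Ee^{2\max_x\langle g,e_x\rangle}\le\Big(\sum_x\mathbb Ee^{Q\langle g,e_x\rangle}\Big)^{2/Q}\le(2Me^2)^{2/Q}\lesssim1.$$
Cauchy–Schwarz therefore bounds the contribution by $O(\log(2|C|))$. By (8) and (9),
$$\sum_r\|\dot A\|^2\lesssim M\log^5Q.\tag{10}$$

**Speed of a cluster.** Fix the hash. Points of positive amplitude cannot change cell, and two such points in one cell cannot cross the forbidden range of distances. So points enter or leave a cluster only at amplitude zero. Each cluster can thus be followed locally in time, and $a_C$ is locally Lipschitz.

Call $y$ *adjacent* to $C$ if some $x\in C$ has $\|x-y\|\le31$ and $\|h(x)-h(y)\|_\infty\le2$. Every other $y$ has $q(x,y)>1$ for all $x\in C$. With $\beta_C=\max_{y\text{ adjacent to }C}\|Gv_y\|_\infty$, we get
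$$|\dot a(x)|\lesssim k(1+\beta_C)\qquad(x\in C).$$

If $a_C\ge1/4$, a maximizer $x$ in $H_C(g)$ satisfies $1/a(x)\le4+\max_{z,z'\in C}\langle g,z-z'\rangle$. Therefore
$$|\dot H_C(g)|\lesssim\max_{x\in C}|\langle g,v_x\rangle|+k(1+\beta_C)\Big(4+\max_{z,z'\in C}\langle g,z-z'\rangle\Big)^2.$$
It follows that $s_C$ is locally Lipschitz. Bessel's inequality gives $\|\dot s_C\|^2\le\mathbb E\dot H_C^2$, and hence
$$\dot a_C^2+\|\dot s_C\|^2\lesssim k^2\big(\log^4(2|C|)+\beta_C^4\big).\tag{11}$$

**Speed of $B$.** Fix $\tau$ as well. Near a given time, only the clusters with $a_C>1/4$ at that time affect the message. The message is obtained by a time-independent randomized map from independent outcomes, one for each such cluster.

An outcome is "ignored", "counted" or a point of $\mathbb R^d$. Its square-root density is the unit vector
$$\big((\cos\theta)_+,\ (-\cos\theta)_+,\ \sin\theta\ \chi(\cdot-s_C)\big),\qquad\theta=\theta(a_C).$$
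The squared speed of this vector is $\dot\theta^2+(\pi^2\nu/4)\sin^2\theta\,\|\dot s_C\|^2$. Squared speeds add under tensor products of real unit vectors. Moreover, a randomized map cannot increase the $L^2$ distance between square-root densities. Thus the square-root density of the message is locally Lipschitz in time, with squared speed at most a constant times
$$\nu\sum_C\mathbf 1_{|a_C-\tau|\le2\delta}\big(\dot a_C^2+\|\dot s_C\|^2\big).$$

Each indicator has expectation at most $16\delta=\nu^{-1/2}$ over $\tau$. Let $\mathcal C$ consist of the clusters with $a_C\ge1/4$ at all scales. Averaging, and using Minkowski's integral inequality and (11), we obtain
$$\sum_r\|\dot B\|^2\lesssim\sqrt\nu\,k^2\ \mathbb E\sum_{C\in\mathcal C}\big(\log^4(2|C|)+\beta_C^4\big).\tag{12}$$

**Summing over clusters.** Suppose that hash property 1 from Lemma B.3 holds on the current set. Then two points of one group with amplitudes at least $1/4$ lie in the same cell, and hence in the same cluster. The property fails with probability $O(M^2ke^{-Q/2})$, and there are at most $2M$ clusters per scale. By (8), $\mathbb E|\mathcal C|\lesssim M\log Q$.

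At one scale, a point $y$ is adjacent to at most $6^km=Q^{O(1)}$ clusters. Indeed, at most $6^k$ cells are possible. Within one cell, the points witnessing adjacency for different clusters are more than $30$ apart, lie within $62$ of each other, and have $\gamma>0$. There are therefore at most $m$ of them.

The velocities do not depend on $G$, so Gaussian tails give
$$\mathbb E\sum_{C\in\mathcal C}\beta_C^4\le\log^4Q\ \mathbb E|\mathcal C|+Q^{O(1)}\sum_y\mathbb E\Big[\|Gv_y\|_\infty^4\mathbf 1_{\|Gv_y\|_\infty>\log Q}\Big]\lesssim M\log^5Q.$$
Combining this with (9), (10) and (12) yields $\|\dot F\|^2\lesssim\sqrt\nu\,M\log^7Q$. Since $\log Q\lesssim\log\log(M\Delta)$, the theorem follows. ∎

### B.3 Proof of Corollary 3.3

Nonzero Hausdorff distances on the grid lie in $[1,M^{12}]$, so Theorem 3.2 gives the upper bound.

For the lower bound, let $F$ be a noncontracting $L$-Lipschitz map on the grid subsets. We may assume that $1\le L\le M$. Define $f_0$ on $(\mathbb R^d)^M$ as follows: project each point onto $[0,12M]^d$, multiply by $M^6$, round to the grid, apply $F$, and divide by $M^6$. With $\epsilon=M^{-5}$,
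$$\|f_0(x)-f_0(y)\|\le L\big(\max_i\|x_i-y_i\|+\epsilon\big).\tag{13}$$

Let $f(x)=\mathbb Ef_0(x+\rho g)$, where $\rho=1/(10M^2)$ and $g$ is standard Gaussian. Then $f$ is symmetric, smooth and satisfies (13). Moreover,
$$\big(\mathbb E\|f_0(x+\rho g)-f_0(x)\|^2\big)^{1/2}\le L(\rho\sqrt{Md}+\epsilon)\le1/4.$$
For $\max_i\|v_i\|\le1$, differentiating the Gaussian density twice therefore gives $\|\partial_v^2f\|\lesssim M/\rho^2\lesssim M^5$. Taylor's formula with step $\epsilon$ gives $\|\partial_vf\|\le2L+O(1)\lesssim L$.

For tuples in $[0,12M]^d$ at Hausdorff distance at least $1$, we have $\|f(x)-f(y)\|\ge1-\epsilon-1/2\ge1/4$. Now apply B.1.3 to $4f$. ∎

### B.4 Proof of Proposition 3.4

Multiplying $P$ by $\operatorname{Lip}(f_2)$ gives another max-pooling layer. We may therefore assume that $P$ itself is $2$-separating, with finite Lipschitz constant $L$.

Use $\mathbb T$ and $\iota$ from B.1 with $k=\lceil8\log M\rceil\le d/2$. Let $u_1,\dots,u_{d'}$ be the coordinates of $f_1\circ\iota$. Draw independent uniform $x_1,\dots,x_M\in\mathbb T$, and put $\tau_c=\max_{i<M}u_c(x_i)$. By (4), resampling $x_M$ changes $P$ by at least $1$ with probability at least $1/2$. Comparing both outputs with the output on the first $M-1$ points gives
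$$\frac18\le\sum_c\mathbb E\big(u_c(x_M)-\tau_c\big)_+^2.\tag{14}$$

The logarithmic Sobolev inequality on the circle (Weissler, 1980) tensorizes to
$$\int v^2\log\big(v^2/\|v\|_2^2\big)\le2\|\nabla v\|_2^2$$
on $\mathbb T$. If $v$ vanishes outside a set of measure at most $M^{-1/2}$, Jensen's inequality then gives $\|v\|_2^2\le4\|\nabla v\|_2^2/\log M$.

Apply this to $v=(u_c-\tau_c)_+$ whenever $\{u_c>\tau_c\}$ has measure at most $M^{-1/2}$. These cases contribute at most
$$\frac4{\log M}\,\mathbb E\|\nabla_MP\|^2\le\frac{4L^2}{M\log M}$$
to (14), by the random-sign argument used for (5).

In the other cases, the set $\{u_c>\max_{2\le i<M}u_c(x_i)\}$ also has measure greater than $M^{-1/2}$. This event has probability at most $(1-M^{-1/2})^{M-2}$ and is independent of $(x_1,x_M)$. Also,
$$(u_c(x_M)-\tau_c)_+\le|u_c(x_M)-u_c(x_1)|,$$
and the Lipschitz bound on singletons gives $\sum_c|u_c(x_M)-u_c(x_1)|^2\le4L^2$. These cases therefore contribute at most
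$$4L^2(1-M^{-1/2})^{M-2}\lesssim\frac{L^2}{M\log M}.$$
Together with (14), this gives $L^2\gtrsim M\log M$. ∎
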